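# cg-VSS: A Center-of-Gravity Variable Sample-size Scheme: Optimal Projection Counts under Trace and Width Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many projections onto an arbitrary closed convex set are needed to turn $M$ samples into an expected error of $\mathcal O(1/\sqrt M)$. The best dimension-free answers known to us are $\mathcal O(M^{1/4})$ for smooth convex programs and $\mathcal O(M^{1/2})$ for Lipschitz ones. We lower both exponents when each sampled function is simple, even though the expectation need not be. Only samples and projections are counted: sampled functions are convex on $\mathbb R^n$ and may be reused, and all other computation is free. Let $D$ bound the initial distance to a solution. (i) If the sampled Hessians have trace at most $\tau$ and the gradient noise has bounded variance, then $\mathcal O((\tau D^2/\epsilon)^{1/3})$ projections and $\mathcal O(\epsilon^{-2})$ samples give error $\epsilon$. (ii) If each sample is Lipschitz with subgradients in a set of Gaussian width at most $w$, then $\mathcal O((wD/\epsilon)^{2/3})$ projections and $\mathcal O(\epsilon^{-2})$ samples suffice. (iii) In high dimension, both projection counts are optimal up to constants, even for randomized methods that know the objective. For smooth and for Lipschitz losses of linear predictors with bounded features and bounded variance, the answers are thus $\Theta(M^{1/6})$ and $\Theta(M^{1/3})$.

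## 1 INTRODUCTION

Our subject is the stochastic program

$$\min_{x\in X}\ f(x)\triangleq\mathbb E[f(x,\xi)],\tag{Opt}$$

where $X\subseteq\mathbb R^n$ is closed and convex and each $f(\cdot,\xi):\mathbb R^n\to\mathbb R$ is convex. The set $X$ can be accessed only through the Euclidean projection $\Pi_X$. Jalilzadeh and Shanbhag (2016) asked how far the number of projections can be reduced without losing the canonical error $\mathcal O(1/\sqrt M)$ of a sampling budget $M$. Their extragradient scheme, eg-VSSA, uses slightly more than $M^{1/2}$ projections on smooth problems. Acceleration lowers this to $M^{1/4}$.

These counts treat all smooth objectives alike. In regression, classification and many recourse models, however, a single scenario depends on $x$ through a few linear forms. Averaging over scenarios destroys this low rank, but it preserves a bound on the trace of the Hessian. We show that such a bound changes the exponent, for every $X$.

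We charge a method for drawing a scenario and for evaluating $\Pi_X$. A drawn function $f(\cdot,\xi)$ is available in full, as in sample-average approximation, and computation that does not involve $X$ is free. Our **c**enter-of-**g**ravity **v**ariable **s**ample-**s**ize scheme computes

$$x_i\approx\operatorname*{argmin}_{x\in X}\ \frac1{N_i}\sum_{j=1}^{N_i}f(x,\xi_{i,j})+\frac{\mu_i}2\|x-x_{i-1}\|^2,\qquad \mu_i=4^{i-1}\mu,\quad N_i=\lceil2^{1-i}N\rceil.\tag{cg-VSS}$$

The main work lies in the subproblems. Let $\varphi$ be a sample average and $\lambda$ the weight of the quadratic term. For any $\theta>0$, we shrink the duality gap by a constant factor with

$$\mathcal O\Big(1+\sqrt{\theta/\lambda}+\sup_x\ln\det\big(I+\theta^{-1}\nabla^2\varphi(x)\big)\Big)\tag{1}$$

projections. We thus pay the accelerated price for a smoothness constant $\theta$ of our choice, and the remaining curvature contributes only an additive effective dimension. The eigenvectors of $\nabla^2\varphi(x)$ may vary with $x$.

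Earlier work bears on this result from three directions.

(i) *Saving projections:* Accelerated mini-batch schemes use $\mathcal O(\epsilon^{-1/2})$ projections on smooth problems (Cotter et al. 2011, Lan 2012). For nonsmooth problems, $\mathcal O(\epsilon^{-1})$ projections are obtained by smoothing (Jalilzadeh et al. 2022) and by the MOPES method of Thekumparampil et al. (2020). The latter authors apply their method to hinge losses of linear predictors and ask whether its projection count can be reduced. Smaller counts are known under strong convexity of $f$ (Zhang et al. 2013), with additional calls to a constraint function (Mahdavi et al. 2012), and for linear minimization over strongly convex sets (Grimmer and Liu 2026). We use none of these assumptions.

(ii) *Spectral effects:* Conjugate gradients can remove outlying eigenvalues (Axelsson and Lindskog 1986), and the exponent $1/3$ is known for the gradient complexity of quadratics with bounded trace (Liu et al. 2023). In our setting this corresponds to a quadratic $f$ and a subspace $X$. The exponent $2/3$ occurs for matrix–vector products in matrix games (Karmarkar, O'Carroll, and Sidford 2026). In both cases the oracle is linear, whereas $\Pi_X$ is not.

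(iii) *Localization methods:* We build on the center-of-gravity method (Levin 1965) and on level methods and their acceleration (Lemaréchal, Nemirovskii, and Nesterov 1995, Lan 2015). Gollapudi et al. (2021) thicken a localizer before taking its centroid. Our potential is a variant of the Wills functional (Hadwiger 1975, Vitale 1996). Bubeck et al. (2020) show that Gaussian width limits the movement of a suitable center of a shrinking body. We recall that this principle has recently been applied to the non-dual geometries of Guzmán (2015), where cubic rates also appear, and we claim no credit for it.

Our contributions are as follows.

(i) *Strongly convex sample-average problems:* Section 2 proves (1) for every closed convex $X$.

(ii) *Convex stochastic optimization:* Section 3 obtains the counts in the abstract with no logarithmic factors. If the sampled Hessians are dominated by a known matrix whose eigenvalues decay as $i^{-\beta}$, the count is $\mathcal O(\epsilon^{-1/(2+\beta)})$.

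(iii) *Optimality:* Section 4 proves matching lower bounds in dimension proportional to the number of projections. Section 5 restates the results in terms of $M$.

Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ in Sections 2–4 are absolute, except that they may depend on $\beta$ where it appears.

## 2 STRONGLY CONVEX SAMPLE-AVERAGE PROBLEMS

In this section $\varphi$ is a known function. Given $c\in\mathbb R^n$ and $\lambda>0$, we minimize

$$P_\lambda(x)\triangleq\varphi(x)+\tfrac\lambda2\|x-c\|^2$$

over $X$. For a subspace $H$, let $\nabla_H^2\varphi(x)$ be the Hessian of the restriction of $\varphi$ to $x+H$.

**Assumption 1** The set $X$ is nonempty, closed and convex, and $\varphi$ is convex and $C^2$ on $\mathbb R^n$. We are given $\theta>0$ and a subspace $H$ such that, for some $d\ge0$ and all $x\in\mathbb R^n$:

(a) $v^T\nabla^2\varphi(x)v\le\theta\|v\|^2$ for all $v\in H^\perp$;

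(b) $\ln\det(I+\theta^{-1}\nabla_H^2\varphi(x))\le d$.

Part (a) is vacuous when $H=\mathbb R^n$, which is the case in (1). The scheme does not need to know $d$. We recall that for a nonempty closed convex set $C$,

$$\|z-y\|^2\ge\operatorname{dist}(z,C)^2+\|y-\Pi_C(z)\|^2\qquad\text{for all }z\in\mathbb R^n,\ y\in C.\tag{2}$$

For nonempty compact convex $C$, define a potential and a center by

$$W(C)\triangleq(2\pi)^{-\dim H/2}\int_He^{-\operatorname{dist}(z,C)^2/2}\,dz,\qquad\operatorname{cen}(C)\triangleq\mathbb E[\Pi_C(Z)]\in C.$$

Here $Z\in H$ has density proportional to the integrand. If $H=\{0\}$, integration means evaluation at $0$. The potential is monotone under inclusion. Our first lemma shows that it contracts whenever a cut passes well beyond the center.

**Lemma 1** There is an absolute constant $q\in(0,1)$ with the following property. If $C'\subseteq C$ are nonempty compact convex sets and $\operatorname{dist}(\operatorname{cen}(C),C')\ge4$, then $W(C')\le qW(C)$.

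*Proof.* We use two published facts. Marginals of log-concave functions are log-concave (Prékopa 1973). Also, there is an absolute constant $B_0$ such that $\mathbb E[T^2]\le B_0(\mathbb E|T|)^2$ for every real random variable $T$ with a log-concave density (Borell's lemma; see Lovász and Vempala 2007).

Write $\bar z=\operatorname{cen}(C)$. By separation, there is a unit vector $u$ with $u^T(\bar z-y)\ge4$ for all $y\in C'$. Put

$$V(z)=\tfrac12\operatorname{dist}(z,C)^2,\qquad\zeta(z)=u^T(\Pi_C(z)-\bar z).$$

Then $\zeta=\zeta(Z)$ has mean zero. We claim that $\mathbb P(\zeta\ge-2)\ge p_0$ for an absolute constant $p_0>0$.

Let $a=\mathbb E|\zeta|$. If $a\le1$, Markov's inequality gives $\mathbb P(\zeta\ge-2)\ge1/2$. Suppose $a>1$, and consider the jointly convex function

$$U(z,t)=\min_{y\in C}\Big\{\tfrac12\|z-y\|^2+\tfrac12\big(t-u^T(y-\bar z)\big)^2\Big\}.$$

It satisfies

$$V(z)+\tfrac14(t-\zeta(z))^2\le U(z,t)\le V(z)+\tfrac12(t-\zeta(z))^2.$$

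The upper bound follows by taking $y=\Pi_C(z)$. The lower bound follows from (2) and from $b^2+(t-\zeta-b)^2\ge\frac12(t-\zeta)^2$ with $b=u^T(y-\Pi_C(z))$. Hence $\rho(t)=\int_He^{-U(z,t)}dz\big/\int_He^{-V(z)}dz$ is log-concave, and

$$\mathbb E\big[e^{-(t-\zeta)^2/2}\big]\le\rho(t)\le\mathbb E\big[e^{-(t-\zeta)^2/4}\big].$$

Integrating in $t$ gives

$$\int\rho\ge\sqrt{2\pi},\qquad\int t^2\rho\ge\sqrt{2\pi}\,\mathbb E[\zeta^2],\qquad\int|t|\rho\le2\sqrt\pi\,a+4\le8a.$$

Borell's lemma for the density $\rho/\!\int\!\rho$ reads $(\int\rho)(\int t^2\rho)\le B_0(\int|t|\rho)^2$. Therefore $\mathbb E[\zeta^2]\le11B_0a^2$. Since $\mathbb E[\max(\zeta,0)]=a/2$, the Cauchy–Schwarz inequality yields $\mathbb P(\zeta>0)\ge1/(44B_0)$. This proves the claim.

If $\zeta(z)\ge-2$, then $\|y-\Pi_C(z)\|\ge2$ for all $y\in C'$, so (2) gives $\frac12\operatorname{dist}(z,C')^2\ge V(z)+2$. For every other $z$ we still have $\frac12\operatorname{dist}(z,C')^2\ge V(z)$. The lemma follows with $q=1-p_0(1-e^{-2})$. ∎

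Our localizers will lie in an approximate subdifferential,

$$\partial_\delta\varphi(x)\triangleq\{y:\ y^Th\le\varphi(x+h)-\varphi(x)+\delta\ \text{ for all }h\in\mathbb R^n\},$$

which is compact and convex. The next lemma bounds the range of the potential on such sets.

**Lemma 2** Suppose Assumption 1 holds. Let $x\in\mathbb R^n$, let $\delta,s>0$, and put $\kappa=\theta\delta/s^2$. Every nonempty compact convex set $C\subseteq(\partial_\delta\varphi(x)-\nabla\varphi(x))/s$ satisfies

$$e^{-\kappa}\le W(C)\le e^{\kappa+d}.$$

*Proof.* Define

$$\psi(v)=\frac\theta{s^2}\Big[\varphi\big(x+\tfrac s\theta v\big)-\varphi(x)-\tfrac s\theta\nabla\varphi(x)^Tv\Big].$$

Then $\psi$ is convex, $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(v)=\theta^{-1}\nabla^2\varphi(x+sv/\theta)$. The inclusion in the statement means that

$$y^Tv\le\psi(v)+\kappa\qquad\text{for all }y\in C,\ v\in\mathbb R^n.\tag{3}$$

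For the lower bound, take $y\in C$ and let $v$ be its component in $H^\perp$. By (3) and Assumption 1(a), $\|v\|^2\le\frac12\|v\|^2+\kappa$. Hence $W(C)\ge W(\{y\})=e^{-\|v\|^2/2}\ge e^{-\kappa}$.

For the upper bound, substitute $z=v+\Pi_H\nabla\psi(v)$ with $v\in H$. This map is the gradient of a strongly convex $C^2$ function on $H$, so it is a diffeomorphism of $H$. Its Jacobian determinant is at most $e^d$ by Assumption 1(b). For every $y\in C$,

$$\tfrac12\|z-y\|^2\ge(z-y)^Tv-\tfrac12\|v\|^2=\tfrac12\|v\|^2+\nabla\psi(v)^Tv-y^Tv\ge\tfrac12\|v\|^2-\kappa.$$

The last step uses (3) and the convexity inequality $\nabla\psi(v)^Tv\ge\psi(v)$. Consequently,

$$W(C)\le e^{\kappa+d}(2\pi)^{-\dim H/2}\int_He^{-\|v\|^2/2}dv=e^{\kappa+d}.\qquad∎$$

We now pass to the dual problem. Let $\varphi^*$ be the convex conjugate of $\varphi$, and set

$$\mathcal L_\lambda(x,y)=y^Tx-\varphi^*(y)+\tfrac\lambda2\|x-c\|^2,\qquad Q_\lambda(y)=\min_{x\in X}\mathcal L_\lambda(x,y).$$

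We have $\mathcal L_\lambda(x,y)\le P_\lambda(x)$, with equality at $y=\nabla\varphi(x)$. For $y\in\operatorname{dom}\varphi^*$, the minimum defining $Q_\lambda(y)$ is attained at $p_\lambda(y)\triangleq\Pi_X(c-y/\lambda)$, which costs one projection. Strong convexity gives

$$\mathcal L_\lambda(u,y)\ge Q_\lambda(y)+\tfrac\lambda2\|u-p_\lambda(y)\|^2\qquad\text{for all }u\in X.\tag{4}$$

Let $v,y\in\operatorname{dom}\varphi^*$ and $p=p_\lambda(v)$. Applying (4) at $v$ shows that $\mathcal L_\lambda(u,y)-\mathcal L_\lambda(p,y)\ge\frac\lambda2\|u-p\|^2+(y-v)^T(u-p)$. Minimizing over $u$, we obtain

$$Q_\lambda(y)\ge\mathcal L_\lambda(p_\lambda(v),y)-\frac{\|y-v\|^2}{2\lambda}.\tag{5}$$

**One round.** The input is a pair $(x,y_0)\in X\times\operatorname{dom}\varphi^*$. Compute its gap $\Delta=P_\lambda(x)-Q_\lambda(y_0)$, and return the input if $\Delta=0$. Otherwise set

$$\ell=P_\lambda(x)-\frac\Delta2,\qquad k=\Big\lceil\sqrt{\theta/\lambda}\,\Big\rceil,\qquad\alpha=\frac1k,\qquad s^2=\frac{\lambda k\Delta}{128}.$$

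Initialize $y=y_0$ and $C=\{z:\mathcal L_\lambda(x,z)\ge\ell\}=\partial_{\Delta/2}\varphi(x)$. Then repeat the following steps.

1. Set $\bar z=\nabla\varphi(x)+s\operatorname{cen}\big((C-\nabla\varphi(x))/s\big)$ and $v=(1-\alpha)y+\alpha\bar z$.
2. Compute $p=p_\lambda(v)$ and replace $C$ by $C\cap\{z:\mathcal L_\lambda(p,z)\ge\ell\}$.
3. If $C$ is empty, return $(x^+,y_0)$. Here $x^+$ minimizes $P_\lambda$ over the convex hull of $x$ and all points $p$ found in this round.
4. If $\operatorname{dist}(\bar z,C)\ge4s$, leave $y$ unchanged (a *null step*). Otherwise replace $y$ by $(1-\alpha)y+\alpha\Pi_C(\bar z)$ (a *serious step*). After the $k$th serious step, return $(x,y)$.

Only the initial gap evaluation and Step 2 access $X$.

**Theorem 1 (Linear convergence in the number of projections)** Suppose Assumption 1 holds. A round uses $\mathcal O(1+\sqrt{\theta/\lambda}+d)$ projections and returns a pair in $X\times\operatorname{dom}\varphi^*$ whose gap is at most $3\Delta/4$.

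*Proof.* We first count projections. While $C$ is nonempty, $W((C-\nabla\varphi(x))/s)$ never increases. By Lemma 1, each null step multiplies it by at most $q$. Lemma 2 applies with $\delta=\Delta/2$ and $\kappa=64\theta/(\lambda k)\le64k$. Hence there are at most $(128k+d)/\ln(1/q)$ null steps. There are also at most $k$ serious steps and at most one step that empties $C$. This proves the count.

Suppose the round ends in Step 3, and put $z=\nabla\varphi(x^+)$. The convex functions $P_\lambda$ and $\mathcal L_\lambda(\cdot,z)$ have the same value and gradient at $x^+$. Thus $x^+$ also minimizes $\mathcal L_\lambda(\cdot,z)$ over the hull. Since $C$ is empty, one of the points $u$ generating the hull has $\mathcal L_\lambda(u,z)<\ell$. Hence $P_\lambda(x^+)<\ell=Q_\lambda(y_0)+\Delta/2$.

Suppose instead that the round ends in Step 4. A serious step produces a point $y^+$ with $\|y^+-v\|\le4\alpha s$. By (5) and the concavity of $\mathcal L_\lambda(p,\cdot)$,

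$$Q_\lambda(y^+)\ge(1-\alpha)\mathcal L_\lambda(p,y)+\alpha\mathcal L_\lambda(p,\Pi_C(\bar z))-\frac{8\alpha^2s^2}\lambda\ge(1-\alpha)Q_\lambda(y)+\alpha\ell-\frac{\alpha\Delta}{16}.$$

After $k$ serious steps,

$$\ell-Q_\lambda(y)\le\Big(1-\frac1k\Big)^k\frac\Delta2+\frac\Delta{16}\le\Big(\frac1{2e}+\frac1{16}\Big)\Delta\le\frac\Delta4.$$

Since $P_\lambda(x)-\ell=\Delta/2$, the result follows. ∎

Repeating rounds from an arbitrary pair would cost a logarithm of the initial gap. Continuation in $\lambda$ avoids this. Suppose $\nabla^2\varphi\preceq LI$ and $\mu>0$, and let $J\ge0$ be the least integer with $2^J\mu\ge16L$. The procedure $\operatorname{Prox}(\varphi,c,\mu)$ starts from $y=\nabla\varphi(c)$ and $x=p_{2^J\mu}(y)$. It runs eleven rounds at each of $\lambda=2^{J-1}\mu,\dots,2\mu,\mu$ and returns the last $x$. The pair $(\theta,H)$ may depend on $\lambda$.

**Lemma 3** Suppose $\nabla^2\varphi\preceq LI$ and Assumption 1 holds for each pair $(\theta,H)$ used. Let $\hat x$ minimize $P_\mu$ over $X$. Then $x=\operatorname{Prox}(\varphi,c,\mu)$ lies in $X$ and satisfies $\|x-\hat x\|\le\frac12\|c-\hat x\|$.

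*Proof.* Let $R=\|c-\hat x\|$, and let $\hat x_\lambda$ minimize $P_\lambda$ over $X$. Adding $P_\lambda(\hat x_\lambda)\le P_\lambda(\hat x)$ and $P_\mu(\hat x)\le P_\mu(\hat x_\lambda)$ shows that $\|\hat x_\lambda-c\|\le R$ for $\lambda\ge\mu$.

Write $\Delta_\lambda=P_\lambda(x)-Q_\lambda(y)$ for the current pair. Inequality (4) with $u=\hat x_\lambda$ gives $\frac\lambda2\|p_\lambda(y)-\hat x_\lambda\|^2\le\Delta_\lambda$. Therefore

$$\|p_\lambda(y)-c\|^2\le4\Delta_\lambda/\lambda+2R^2.\tag{6}$$

We show by induction that $\Delta_\lambda\le\lambda R^2/8$ when the work at $\lambda$ is finished. At $\lambda=2^J\mu$, the initial pair satisfies

$$\Delta_\lambda=\varphi(x)-\varphi(c)-\nabla\varphi(c)^T(x-c)\le\tfrac L2\|x-c\|^2\le\tfrac18\Delta_\lambda+\tfrac1{16}\lambda R^2$$

by (6). This gives the base case.

Now let $p=p_\lambda(y)$. By (4), every $u\in X$ satisfies

$$\mathcal L_{\lambda/2}(u,y)\ge Q_\lambda(y)+\tfrac\lambda2\|u-p\|^2-\tfrac\lambda4\|u-c\|^2\ge Q_\lambda(y)-\tfrac\lambda2\|p-c\|^2.$$

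Since $P_{\lambda/2}\le P_\lambda$, inequality (6) yields

$$\Delta_{\lambda/2}\le3\Delta_\lambda+\lambda R^2\le22\cdot\frac{(\lambda/2)R^2}8.$$

As $22(3/4)^{11}<1$, Theorem 1 completes the induction. Finally, $\frac\mu2\|x-\hat x\|^2\le\Delta_\mu\le\mu R^2/8$. ∎

## 3 CONVEX STOCHASTIC OPTIMIZATION

We return to (Opt), with no strong convexity.

**Assumption 2**

(a) The set $X$ is closed and convex. We are given $x_0\in X$ and $D>0$ such that some solution $x^*$ satisfies $\|x_0-x^*\|\le D$. Samples are independent and identically distributed, and $f(x,\xi)$ is integrable for each $x$.

(b) Almost surely, $f(\cdot,\xi)$ is convex and $C^2$ on $\mathbb R^n$, with $\nabla^2f(\cdot,\xi)\preceq LI$.

(c) For some $\nu>0$ and all $x\in X$, $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\nu^2$.

We refer to the stronger condition $\mathbb E\|\nabla f(x,\xi)\|^2\le\nu^2$ on $X$ as (c′).

The next lemma is the replace-one stability argument (Shalev-Shwartz et al. 2010), in a variance form like that of Liu and Tong (2024). We include a proof for completeness.

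**Lemma 4** Suppose Assumption 2 holds. Let $\varphi$ be the average of $N$ samples, and fix $c,u\in X$ and $\mu>0$.

(i) Suppose $\mu N\ge2L$ or (c′) holds. The minimizer $\hat x$ of $P_\mu$ over $X$ satisfies

$$\mathbb E\big[f(\hat x)+\tfrac\mu2\|\hat x-c\|^2\big]\le f(u)+\tfrac\mu2\|u-c\|^2+\frac{8\nu^2}{\mu N}.$$

(ii) If $\mu\ge2L$, then $x^+=\Pi_X(c-\nabla\varphi(c)/\mu)$ satisfies

$$\mathbb E[f(x^+)]\le f(u)+\tfrac\mu2\|u-c\|^2+\frac{\nu^2}{\mu N}.$$

*Proof.* (i) Since $\|\hat x-c\|\le\|\nabla\varphi(c)\|/\mu$, the point $\hat x$ is square integrable, and all expectations below are finite. Because $P_\mu(\hat x)\le P_\mu(u)$, it suffices to bound $\Gamma\triangleq\mathbb E[f(\hat x)-\varphi(\hat x)]$.

Let $\hat x'$ be the minimizer after $\xi_1$ is replaced by an independent copy $\xi'$, and put $h=\hat x-\hat x'$. By symmetry and convexity,

$$\Gamma=\mathbb E[f(\hat x,\xi')-f(\hat x',\xi')]\le\mathbb E[\nabla f(\hat x,\xi')^Th].\tag{7}$$

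Adding the strong convexity inequalities of the two problems gives

$$\mu N\|h\|^2\le f(\hat x',\xi_1)-f(\hat x,\xi_1)+f(\hat x,\xi')-f(\hat x',\xi').$$

Thus $\mathbb E\|h\|^2\le2\Gamma/(\mu N)$. Note that $\hat x$ is independent of $\xi'$. Under (c′), inequality (7) therefore gives $\Gamma\le\nu\sqrt{2\Gamma/(\mu N)}$, which suffices.

If instead $\mu N\ge2L$, exchangeability of $(\hat x,\hat x')$ yields

$$\mathbb E[\nabla f(\hat x)^Th]=\tfrac12\mathbb E[(\nabla f(\hat x)-\nabla f(\hat x'))^Th]\le\tfrac L2\mathbb E\|h\|^2\le\tfrac12\Gamma.$$

Then (7) and (c) give $\Gamma\le\nu\sqrt{2\Gamma/(\mu N)}+\Gamma/2$. Hence $\Gamma\le8\nu^2/(\mu N)$.

(ii) Put $g=\nabla\varphi(c)$. Smoothness, Young's inequality and $\mu\ge2L$ give

$$f(x^+)\le f(c)+g^T(x^+-c)+\tfrac\mu2\|x^+-c\|^2+\tfrac1\mu\|g-\nabla f(c)\|^2.$$

By the definition of $x^+$, replacing $x^+$ by $u$ does not decrease the right-hand side. Take expectations and use the convexity of $f$. ∎

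We can now specify **cg-VSS**. Its outer loop follows the localization technique of Feldman, Koren, and Talwar (2020). Given $0<\epsilon\le LD^2$, set

$$\mu=\frac\epsilon{D^2},\qquad N=\Big\lceil\frac{32\nu^2D^2}{\epsilon^2}+\frac{2LD^2}\epsilon\Big\rceil,\qquad\mu_i=4^{i-1}\mu,\qquad N_i=\lceil2^{1-i}N\rceil.$$

Under (c′), the term $2LD^2/\epsilon$ may be dropped. Let $T$ be the least index with $\mu_T\ge2L$, and let $\varphi_i$ be the average of $N_i$ fresh samples. The scheme computes

$$x_i=\operatorname{Prox}(\varphi_i,x_{i-1},\mu_i)\quad(1\le i<T),\qquad x_T=\Pi_X\big(x_{T-1}-\nabla\varphi_T(x_{T-1})/\mu_T\big).$$

Every round takes place at a weight $\lambda_j=2^j\mu<16L$ with $j\ge0$. For each such $j$ we fix a pair $(\theta_j,H_j)$ in advance.

**Theorem 2 (Error, samples and projections)** Suppose Assumption 2 holds and $0<\epsilon\le LD^2$. Suppose that, almost surely, each sample average satisfies Assumption 1 with $(\theta_j,H_j)$ and some $d\le d_j$. Then $x_T\in X$ and $\mathbb E[f(x_T)]-f(x^*)\le\epsilon$. The scheme uses at most $2N+T$ samples and

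$$\mathcal O\bigg(\sum_{j\ge0:\ \lambda_j<16L}(j+1)\Big(1+\sqrt{\theta_j/\lambda_j}+d_j\Big)\bigg)\tag{8}$$

projections. If $d$ depends on the sample and only $\mathbb E[d]\le d_j$ holds, then (8) bounds the expected number of projections.

*Proof.* Let $\hat x_0=x^*$. For $1\le i<T$, let $\hat x_i$ be the exact solution of the $i$th subproblem. Define

$$E_i=\mathbb E\big[f(\hat x_i)+\tfrac{\mu_{i+1}}2\|\hat x_i-x_i\|^2\big].$$

Lemma 3 gives $\mu_{i+1}\|\hat x_i-x_i\|^2\le\mu_i\|\hat x_i-x_{i-1}\|^2$. Moreover, $\mu_iN_i\ge2^{i-1}\mu N$, and $\mu N\ge2L$ unless (c′) is used. Condition on the earlier stages and apply Lemma 4(i) with $c=x_{i-1}$ and $u=\hat x_{i-1}$. This yields

$$E_i\le E_{i-1}+\frac{8\nu^2}{2^{i-1}\mu N}.$$

By Lemma 4(ii), the same inequality holds for $i=T$ with $\mathbb E[f(x_T)]$ on the left. Summing over $i$,

$$\mathbb E[f(x_T)]\le f(x^*)+\frac{\mu D^2}2+\frac{16\nu^2}{\mu N}\le f(x^*)+\epsilon.$$

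The number of samples is $\sum_iN_i\le2N+T$. Stage $i$ runs rounds at $\lambda_j$ only if $j\ge2(i-1)$, so at most $11(j+1)$ rounds take place at $\lambda_j$. Theorem 1 now gives (8). The $T$ remaining projections are absorbed, because the sum has at least $T$ terms. ∎

**Remark 1** The proof does not use the optimality of $x^*$. It applies to any point of $X$ within distance $D$ of $x_0$. Also, $T=\mathcal O(\ln(2LD^2/\epsilon))$.

Three corollaries follow from particular choices of $(\theta_j,H_j)$.

**Corollary 3 (Bounded trace)** Suppose Assumption 2 holds and, almost surely, $\operatorname{tr}\nabla^2f(x,\xi)\le\tau$ for all $x$. Without loss of generality, let $L\le\tau$. For $0<\epsilon\le LD^2$, **cg-VSS** attains expected error at most $\epsilon$ with

$$\mathcal O\Big(\Big(\frac{\tau D^2}\epsilon\Big)^{1/3}\Big)\ \text{projections}\qquad\text{and}\qquad\mathcal O\Big(\frac{\nu^2D^2}{\epsilon^2}+\frac{LD^2}\epsilon\Big)\ \text{samples}.$$

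*Proof.* Sample averages inherit the trace bound. Take $H_j=\mathbb R^n$ and $\theta_j=\lambda_j^{1/3}\tau^{2/3}$. Since $\ln\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$, we may take

$$d_j=\tau/\theta_j=\sqrt{\theta_j/\lambda_j}=2^{-j/3}(\tau/\mu)^{1/3}.$$

This number exceeds $1/3$ whenever $\lambda_j<16L$, so it absorbs the constant term in (8). Finally, $\sum_j(j+1)2^{-j/3}<\infty$. ∎

**Corollary 4 (Decaying spectrum)** Suppose Assumption 2 holds and $0<\epsilon\le LD^2$. Let $A\succeq0$ have $i$th largest eigenvalue at most $Li^{-\beta}$. With the sample size of Corollary 3, **cg-VSS** attains expected error at most $\epsilon$ with $\mathcal O((LD^2/\epsilon)^{1/(2+\beta)})$ projections in either of the following cases.

(i) $\beta\ge0$, the matrix $A$ is known, and almost surely $\nabla^2f(\cdot,\xi)\preceq A$.

(ii) $\beta>1$, and almost surely $\nabla^2f(\cdot,\xi)\preceq A(\xi)$ with $\mathbb E[A(\xi)]=A$. In this case the projection count holds in expectation.

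*Proof.* Put $r=\lceil(L/\lambda_j)^{1/(2+\beta)}\rceil$ and $\theta_j=Lr^{-\beta}$. Then $\sqrt{\theta_j/\lambda_j}\le r\le5(L/\lambda_j)^{1/(2+\beta)}$.

In case (i), let $H_j$ be spanned by the leading $\min\{r,n\}$ eigenvectors of $A$. Assumption 1(a) holds, and

$$d\le\sum_{i\le r}\ln\big(1+(r/i)^\beta\big)\le r\ln2+\beta\ln(r^r/r!)\le(1+\beta)r.$$

In case (ii), let $H_j=\mathbb R^n$. Monotonicity and concavity of $\ln\det$ give

$$\mathbb E[d]\le\ln\det(I+A/\theta_j)\le(1+\beta)r+\sum_{i>r}(r/i)^\beta\le\Big(1+\beta+\frac1{\beta-1}\Big)r.$$

In both cases (8) is $\mathcal O\big((L/\mu)^{1/(2+\beta)}\sum_j(j+1)2^{-j/(2+\beta)}\big)$. ∎

For nonsmooth samples, the trace is replaced by the *Gaussian width* $\mathbb E[\sup_{y\in Y}g^Ty]$ of a set $Y$, where $g\sim\mathcal N(0,I)$.

**Corollary 5 (Nonsmooth samples of bounded width)** Suppose Assumption 2(a) holds. Suppose that, almost surely, $f(\cdot,\xi)$ is convex and $G$-Lipschitz on $\mathbb R^n$, and all its subgradients lie in a set $Y(\xi)$ of Gaussian width at most $w$. For $0<\epsilon\le wD$, expected error at most $2\epsilon$ is attained with

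$$\mathcal O\Big(\Big(\frac{wD}\epsilon\Big)^{2/3}\Big)\ \text{projections}\qquad\text{and}\qquad\mathcal O\Big(\frac{G^2D^2}{\epsilon^2}+\ln\frac{2wD}\epsilon\Big)\ \text{samples}.$$

*Proof.* Let $t=\epsilon/w$ and $f_t(x,\xi)=\mathbb E_g[f(x+tg,\xi)]$. This function is convex, $C^\infty$ and $G$-Lipschitz. Jensen's inequality and the subgradient inequality give

$$f(x,\xi)\le f_t(x,\xi)\le f(x,\xi)+tw.$$

Differentiating the Gaussian kernel gives $\nabla^2f_t(x,\xi)=t^{-1}\mathbb E_g[\nabla f(x+tg,\xi)g^T]$. Its trace is therefore at most $w/t=w^2/\epsilon$.

Run **cg-VSS** on $f_t$ with $L=\tau=w^2/\epsilon$, using (c′) with $\nu=G$. By Remark 1,

$$\mathbb E[f(x_T)]\le\mathbb E[f_t(x_T)]\le f_t(x^*)+\epsilon\le f(x^*)+2\epsilon.$$

The counts follow from Theorem 2 and the proof of Corollary 3. ∎

The logarithm in the sample size is absorbed whenever $(wD/\epsilon)^{2/3}\le GD/\epsilon$. This is exactly the range in which Corollary 5 improves on the count of MOPES.

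## 4 LOWER BOUNDS

We now give the method more information: it knows $f$ exactly, so samples are of no use to it. It may randomize and project arbitrary points, and it must return a point of $X$.

The hard sets are $X_U=\{x\in U:\|x\|\le D\}$, where $U$ is a subspace, and $x_0=0$. Since $\Pi_U(y)$ determines $\Pi_{X_U}(y)$, we may answer each query with $\Pi_U(y)$. The invariance argument below is in the spirit of lower bounds for matrix–vector queries (Braverman et al. 2020, Sun et al. 2021).

**Lemma 5** Let $m\ge8$, and let $\mathbb P_r$ be the law of a uniformly random $r$-dimensional subspace $U\subseteq\mathbb R^{2m}$. Consider a randomized test that makes at most $k\le m/4$ adaptive calls to $\Pi_U$. Its acceptance probabilities under $\mathbb P_{m+1}$ and $\mathbb P_{m-2}$ differ by at most $3\sqrt{k/m}$.

*Proof.* Condition on the random seed of the test. The span $S$ of the past queries and answers is invariant under $\Pi_U$, and the action of $\Pi_U$ on $S$ is known. We may therefore assume that there are exactly $k$ queries, each a unit vector in the current $S^\perp$.

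After $j$ queries, almost surely $\dim S=2j$ and $\dim(U\cap S)=j$. An orthogonal map that fixes $S$ pointwise preserves both the transcript and the law of $U$. Hence, given the transcript, $U\cap S^\perp$ is a uniform $(r-j)$-dimensional subspace of $S^\perp$. The answer to the next query $y$ is thus

$$By+\sqrt{B(1-B)}\,\omega,\qquad B\sim\operatorname{Beta}\Big(\frac{r-j}2,\frac{2m-r-j}2\Big).$$

Here $\omega$ is independent of $B$ and uniform on the unit sphere of $S^\perp\cap y^\perp$. Only the law of $B$ depends on $r$.

Put $a=(m-2-j)/2$ and $b=(m+2-j)/2$. The two laws of $B$ are the members $t=0$ and $t=3/2$ of the exponential family $\operatorname{Beta}(a+t,b-t)$. Up to a constant, its log-partition function is $\ln\Gamma(a+t)+\ln\Gamma(b-t)$, with $\Gamma$ now the gamma function. On $[0,3/2]$ both arguments are at least $m/4$. Since $(\ln\Gamma)''(z)\le2/z$ for $z\ge1$, the second derivative in $t$ is at most $16/m$.

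The relative entropy per query is therefore at most $\frac12(\frac32)^2\frac{16}m=\frac{18}m$. The chain rule and Pinsker's inequality complete the proof. ∎

**Theorem 6 (Lower bounds with a known objective)** Let $K\ge1$ be an integer, $m=10^4K$, $n=2m$ and $\sigma,\gamma>0$. Write $x_{1:m}$ for the first $m$ coordinates of $x$, and define

$$f_1(x)=\frac\sigma2\|x_{1:m}\|^2-\frac{\sigma D}{100\,m^{3/2}}\,x_{m+1},\qquad f_2(x)=\gamma\Big(\|x_{1:m}\|-\frac{x_{m+1}}{\sqrt{10m}}\Big).$$

Consider a randomized method that, on every $X_U$, returns a feasible point and makes at most $K$ projections in expectation. For the objective $f_1$, its expected error is at least $\sigma D^2/(4000m^2)$ on some $X_U$. For the objective $f_2$, its expected error is at least $\gamma D/(64m)$ on some $X_U$.

*Proof.* Define levels and margins by

$$\ell_1=-\frac{\sigma D^2}{2000m^2},\qquad\delta_1=\frac{\sigma D^2}{2000m^2},\qquad\ell_2=0,\qquad\delta_2=\frac{\gamma D}{32m}.$$

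Fix $i\in\{1,2\}$.

Under $\mathbb P_{m-2}$, realize $U$ as the column span of a standard Gaussian $2m\times(m-2)$ matrix. Let $Z$ consist of its first $m$ rows, and let $g^T$ be row $m+1$. By the Cauchy–Schwarz inequality, every $x\in U$ satisfies

$$x_{m+1}^2\le g^T(Z^TZ)^{-1}g\,\|x_{1:m}\|^2.$$

For a standard Gaussian $m\times p$ matrix with $m>p+1$, the inverse Wishart mean is $\mathbb E[(Z^TZ)^{-1}]=I/(m-p-1)$. So the factor above has mean $m-2$. With probability at least $0.9$, we therefore have $|x_{m+1}|\le\sqrt{10m}\,\|x_{1:m}\|$ throughout $U$. On this event, minimizing over the value of $\|x_{1:m}\|$ shows that $f_i\ge\ell_i$ on $U$.

Under $\mathbb P_{m+1}$, the subspace $U$ meets the $m$-dimensional space $\{x:x_{1:m}=0\}$ in a uniformly random line. A coordinate of a uniform unit vector in $\mathbb R^m$ has density at most $\sqrt{m/(2\pi)}$. So with probability at least $0.9$, the line contains a unit vector $v$ with $v_{m+1}\ge1/(10\sqrt m)$. On this event, evaluating $f_i$ at $Dv$ gives

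$$\min_{X_U}f_i\le\ell_i-\delta_i.\tag{9}$$

Now consider the following test. Run the method for at most $10K$ projections. If it has returned a point $\hat x$, use one more projection to check whether $\hat x\in U$. Accept if $\hat x\in U$ and $f_i(\hat x)<\ell_i$.

Under $\mathbb P_{m-2}$ the test accepts with probability at most $0.1$. Since $3\sqrt{(10K+1)/m}\le0.1$, Lemma 5 shows that it accepts with probability at most $0.2$ under $\mathbb P_{m+1}$. By Markov's inequality, the method exceeds $10K$ projections with probability at most $0.1$. Hence, under $\mathbb P_{m+1}$, both $f_i(\hat x)\ge\ell_i$ and (9) hold with probability at least $0.6$.

The error is always nonnegative, so its mean over $U$ is at least $\delta_i/2$. Some fixed $U$ has expected error at least this large. ∎

**Corollary 7 (Optimality)** In dimension $n\ge2\cdot10^4K$, every method that uses at most $K$ projections in expectation has worst-case expected error

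(i) $\Omega(\min\{L/K^2,\ \tau/K^3\}D^2)$ on the class of Corollary 3;

(ii) $\Omega(LD^2/K^{2+\beta})$ on either class of Corollary 4;

(iii) $\Omega(\min\{G/K,\ w/K^{3/2}\}D)$ on the class of Corollary 5.

Now restrict to samples $f(x,\xi)=h_\xi(a_\xi^Tx)$ with $\|a_\xi\|\le1$ and $h_\xi$ convex. The error is still $\Omega(LD^2/K^3)$ if $h_\xi''\le L$ and $\nu\ge LD/\sqrt K$. It is still $\Omega(GD/K^{3/2})$ if $h_\xi$ is $G$-Lipschitz.

*Proof.* Additional coordinates may be fixed at zero. For (i)–(iii), use deterministic samples. For (i), take $f_1$ with $\sigma=\min\{L,\tau/m\}$. For (ii), take $f_1$ with $\sigma=Lm^{-\beta}$. The subgradients of $f_2$ have norm at most $2\gamma$ and lie in a translate of an $m$-dimensional ball of radius $\gamma$, whose width is at most $\gamma\sqrt m$. So (iii) follows with $\gamma=\min\{G/2,\ w/\sqrt m\}$.

For the last two claims, use the following mixture. With probability $1/2$, draw $a$ uniformly from the unit sphere of the first $m$ coordinates, and let $h(t)=Lt^2/2$ or $h(t)=G|t|$. Otherwise let $a$ be the $(m+1)$th coordinate vector, and let $h$ be linear with the slope that reproduces the linear term of $f_1$ or $f_2$.

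In the smooth case the expectation is $f_1$ with $\sigma=L/(2m)$, and the sampled gradients have second moment at most $L^2D^2/m$ on $X_U$. In the Lipschitz case it is $f_2$ with $\gamma\ge G/(4\sqrt m)$, because a coordinate of a uniform unit vector in $\mathbb R^m$ has mean absolute value at least $1/(2\sqrt m)$. The linear loss then has slope of magnitude $2\gamma/\sqrt{10m}\le G$. ∎

## 5 INSIGHTS AND TRADE-OFFS

**(i) Linear predictors:** Let $f(x,\xi)=h_\xi(a_\xi^Tx)$ with $\|a_\xi\|\le1$. If $h_\xi$ is $C^2$ with $0\le h_\xi''\le L$, then each sampled Hessian has rank at most one, and Corollary 3 applies with $\tau=L$. This covers logistic regression, and least squares under Assumption 2(c). The accelerated term $LD^2/K^2$ is replaced by $LD^2/K^3$.

If $h_\xi$ is convex and $G$-Lipschitz, the subgradients of a sample lie on a segment, and $w\le G$. This covers hinge, absolute and quantile losses. The term $GD/K$ is replaced by $GD/K^{3/2}$.

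**(ii) Piecewise-linear and recourse costs:** If each sample is a maximum of $p$ affine functions with slopes of norm at most $G$, then $w\le G\sqrt{2\ln p}$. If a $G$-Lipschitz sample is a linear function plus a finite convex function of $r$ linear forms, then $w\le G\sqrt r$. The pieces and forms may change from one scenario to the next.

**(iii) When structure helps:** The bounds $\tau/K^3$ and $L/K^2$ cross at $K=\tau/L$. Corollary 3, Corollary 4(i) with $\beta=0$, and Corollary 7(i) together show that the smaller of the two is optimal. Similarly, Corollary 7(iii) shows that the count $\mathcal O(GD/\epsilon)$ of MOPES cannot be improved for general Lipschitz objectives. Corollary 5 improves it for Lipschitz losses of linear predictors.

**Trade-off between samples and projections:** The order $\epsilon^{-2}$ of the sample size is necessary already for linear samples on an interval (cf. Agarwal et al. 2012). Our projection lower bounds hold with unlimited samples. For fixed problem constants and small $\epsilon$, the two resources are therefore minimized simultaneously, up to constant factors. Table 1 gives the counts for $\epsilon$ of order $M^{-1/2}$.

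Table 1: Dimension-free projection counts for error $\mathcal O(1/\sqrt M)$, with problem constants fixed and $\delta>0$ arbitrarily small.

| Convex samples | eg-VSSA | Earlier upper bound | Optimal order |
|---|---|---|---|
| Smooth | $M^{1/2+\delta}$ | $M^{1/4}$ | $M^{1/4}$ |
| Smooth, bounded trace | $M^{1/2+\delta}$ | $M^{1/4}$ | $M^{1/6}$ |
| Smooth, spectrum as in Corollary 4 | $M^{1/2+\delta}$ | $M^{1/4}$ | $M^{1/(4+2\beta)}$ |
| Lipschitz, with $X$ bounded | – | $M^{1/2}$ | $M^{1/2}$ |
| Lipschitz, bounded width | – | $M^{1/2}$ | $M^{1/3}$ |

The earlier schemes take one gradient per sample and perform simple vector operations. By contrast, **cg-VSS** reuses its samples, solves auxiliary convex programs and computes expectations under log-concave densities. Our results are statements about oracle complexity. We have not analyzed running time or finite precision, and we report no experiments.

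## 6 CONCLUDING REMARKS

When only samples and projections are charged, we have determined the dimension-free projection complexity of convex stochastic programs with trace-bounded or width-bounded samples. The errors attributable to $K$ projections decay as $K^{-3}$ and $K^{-3/2}$, respectively. These rates hold for every closed convex feasible set, are attained with the canonical sample size, and cannot be improved in high dimension. They come from a dual level method in which each projection either advances an accelerated sequence or contracts a potential whose range is controlled by a log-determinant.

Two questions remain open. The first is whether the same counts are possible when each sample supplies a single gradient. The second is whether they can be attained with work per projection comparable to that of a first-order method.
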